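\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hhi}{h^{\mathrm{hi}}}
\newcommand{\hmid}{h^{\mathrm{mid}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Finite-time stabilization of the heat equation with dynamic boundary conditions: the cost of vanishing surface diffusion}
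\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of steering the heat equation with dynamic boundary conditions to zero in time $T\le1$ depends on the surface diffusivity $\delta\in[0,1]$. The domain is bounded, of class $C^4$ and of dimension $N\ge2$. The controls, impulse feedbacks or distributed ones, act in a relatively compact open subset. On every such domain the logarithm of the cost lies, up to constants, between
\[
T^{-1}+\min\big\{T^{-(N-1)},(\delta T)^{-\frac{N-1}{N+1}}\big\}\qquad\text{and}\qquad(\delta T)^{-1}.
\]
The upper bound is attained for small $T$ as soon as the boundary is analytic near one point. The lower bound is attained, up to a factor $T^{-\eps}$, by almost every member of a family of random perturbations, arbitrarily small in $C^\infty$, of any given smooth domain. On these domains, finite-time stabilization is uniform as $\delta\to0$, however short the time. For distributed controls acting in a concentric ball inside a ball, we also find the critical time for uniformity and the exact exponential rate of blow-up.
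\end{abstract}

\section{Introduction}\label{sec1}
This paper is about the price of bringing the heat equation with dynamic boundary conditions to rest when diffusion along the boundary is weak. We show that this price is governed by the fine structure of the boundary, and that a little roughness lowers it dramatically.

In all that follows, $N\ge2$, $n=N-1$, $\Omega\subset\R^N$ is a bounded connected open set with boundary $\Gamma$ of class $C^4$, and $\omega\Subset\Omega$ is open and nonempty. Given $T>0$ and $b>1$, put $t_k=T(1-b^{-k})$ and $\tau_k=(t_k+t_{k+1})/2$ for $k\ge0$. For $\delta\in[0,1]$ we consider the impulse controlled system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_t\psi-\Delta\psi=0&&\text{in }\Omega,\quad t\in(0,T)\setminus\{\tau_k\}_{k\ge0},\\
&\partial_t\psi_\Gamma-\delta\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad\psi_\Gamma=\psi_{|\Gamma}&&\text{on }\Gamma,\quad t\in(0,T)\setminus\{\tau_k\}_{k\ge0},\\
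&\Psi(\tau_k)=\Psi(\tau_k^-)+\big(\mathbf 1_\omega\cL_k\Psi(t_k),0\big)&&\text{for }k\ge0,\\
&\Psi(0)=\Psi_0.
\end{aligned}\right.
\end{equation}
The state $\Psi=(\psi,\psi_\Gamma)$ lies in $\LL=L^2(\Omega)\times L^2(\Gamma)$, whose norm is written $\|\cdot\|$. The operators $\cL_k\colon\LL\to L^2(\omega)$ are linear and bounded, $\nu$ is the outer unit normal, and $\Delta_\Gamma$ is the Laplace--Beltrami operator.

Such boundary conditions describe a body with a thin coating that stores heat \cite{Go}. The number $\delta$ measures how well the coating conducts, so small values correspond to poorly conducting coatings. The limit $\delta\to0$ of uncontrolled problems of this type is discussed in \cite{VV}.

Stabilization of parabolic equations by pulses was developed by Phung, Wang and Xu \cite{PWX} and, in finite time, by Buffe and Phung \cite{BP}; see also \cite{BM}. For dynamic boundary conditions with $\delta=1$, Chorfi, El Guermai, Maniar and Zouhair obtained approximate controllability with one pulse in convex domains \cite{CGMZ1}, and then finite-time stabilization of \eqref{sys} \cite{CGMZ2}. The latter paper is our starting point.

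For distributed controls and fixed $\delta>0$, null controllability is due to Maniar, Meyries and Schnaubelt \cite{MMS}. Their Carleman estimate uses the surface diffusion to absorb a tangential gradient, so it degenerates as $\delta\to0$. The case $\delta=0$ is Open Problem 4.1 in the survey \cite{CM}. Our main statements include this endpoint, but our subject is the dependence on $\delta$, which cannot be read off from the limit equation. For transport equations with vanishing viscosity, for instance, the cost may blow up at times for which the limit equation is controllable \cite{CG,LL}.

We measure the cost in two ways.

\begin{definition}
System \eqref{sys} is \emph{finite-time stabilizable} in time $T$ if the $\cL_k$ can be chosen so that $\Psi(t)\to0$ as $t\to T^-$ for every $\Psi_0$. We denote by $\cC_{\rm imp}(\delta,T)$ the infimum of the constants $C$ for which this can be done with $\sum_k\|\cL_k\Psi(t_k)\|_{L^2(\omega)}\le C\|\Psi_0\|$. We denote by $\cC_{\rm dis}(\delta,T)$ the infimum of the constants $C$ such that every $\Psi_0$ can be steered to zero at time $T$, without pulses, by a source $\mathbf 1_\omega v$ in the bulk equation with $\|v\|_{L^2(\omega\times(0,T))}\le C\|\Psi_0\|$. We agree that $\inf\emptyset=1/0=\infty$.
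\end{definition}

We also need a model of a slightly rough boundary. Let $\Omega_0$ be any bounded connected domain with $C^\infty$ boundary $\Gamma_0$ and outer normal $\nu_0$. For each large $j$, fix a maximal $2^{-j}$-separated set $(x_{jl})_l$ in $\Gamma_0$ and a smooth partition of unity $(\chi_{jl})_l$ such that
\[
\chi_{jl}\ge0,\qquad\supp\chi_{jl}\subset B(x_{jl},2^{1-j}),\qquad|\nabla^i\chi_{jl}|\le C_i2^{ij},\qquad\int_{\Gamma_0}\chi_{jl}\ge c2^{-nj}.
\]
Let $(s_j)_{j\ge1}$ be a nondecreasing sequence of integers with $s_1\ge5$, and let $\sigma_{jl}=\pm1$ be independent fair signs. Put
\begin{equation}\label{model}
h=\sum_{j\ge j_0}a_j\sum_l\sigma_{jl}\chi_{jl},\qquad a_j=2^{-(s_1+\dots+s_j)},
\end{equation}
and let $\Omega_h$ be the domain bounded by $\{x-h(x)\nu_0(x):x\in\Gamma_0\}$. Here $j_0$ is any integer above a threshold depending on $\Omega_0$. Note that $\|h\|_{C^4}\le C2^{-j_0}$. If $s_j\equiv s$, then $\Omega_h$ is of class $C^{s-1}$. If $s_j\to\infty$, then $\Omega_h$ is of class $C^\infty$, and it tends to $\Omega_0$ in the $C^\infty$ topology as $j_0\to\infty$.

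Our main result, proved in Section \ref{sec4}, involves the quantity
\[
\cK(\delta,T)=\frac1T+\min\Big\{T^{-(N-1)},\ (\delta T)^{-\frac{N-1}{N+1}}\Big\}.
\]

\begin{theorem}\label{main}
Let $\cC$ stand for either $\cC_{\rm imp}$ or $\cC_{\rm dis}$. Below, $0\le\delta\le1$, $0<T\le1$, and the positive constants $c,C,T_0$ do not depend on $\delta$ or $T$.
\begin{enumerate}
\item[(i)] For every $\Omega$ and $\omega$ as above,
\[
c\,\cK(\delta,T)-C\le\log\cC(\delta,T)\le\frac{C}{\delta T}.
\]
\item[(ii)] If $\Gamma$ is real analytic near one of its points, then
\[
\log\cC(\delta,T)\ge\frac{c}{\delta T}\qquad\text{for }T\le T_0.
\]
\item[(iii)] For every $\eps>0$ there is $s(\eps,N)$ with the following property. If $s_j\equiv s\ge s(\eps,N)$, then almost surely, for $\Omega=\Omega_h$ and every $\omega$ and $b$, there is $C$ such that
\[
\log\cC(\delta,T)\le CT^{-\eps}\,\cK(\delta,T).
\]
Moreover, for every $\Omega_0$ there is a sequence $s_j\to\infty$, independent of $j_0$, for which almost surely this holds for all $\eps>0$.
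\end{enumerate}
If $H$ denotes the upper bound in \textup{(i)}, for $\delta>0$, or in \textup{(iii)}, then it is achieved by feedback operators for which
\begin{equation}\label{decay}
\|\Psi(t)\|\le\exp\Big(H-\frac{T}{T-t}\Big)\|\Psi_0\|,\qquad0\le t<T.
\end{equation}
\end{theorem}

Since $\cK\le2T^{-(N-1)}$, the stabilization in (iii) is uniform in $\delta$. There are three regimes, which merge into $\cK\asymp1/T$ when $N=2$:
\[
\cK(\delta,T)\asymp\begin{cases}
T^{-1}&\text{if }\delta\ge T^{2/(N-1)},\\
(\delta T)^{-(N-1)/(N+1)}&\text{if }T^N\le\delta\le T^{2/(N-1)},\\
T^{-(N-1)}&\text{if }\delta\le T^N.
\end{cases}
\]
Analytic domains are dense among smooth ones. So both extreme behaviours, (ii) and (iii), occur in every $C^\infty$ neighbourhood of every smooth domain.

The restriction $T\le T_0$ in (ii) cannot be removed, as the next result shows.

\begin{theorem}\label{ball}
Let $\Omega$ be the unit ball, $\omega=B(0,r)$ with $0<r<1$, and $T_*=\log(1/r)$. For every $T>0$,
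\[
\lim_{\delta\to0^+}\delta\log\cC_{\rm dis}(\delta,T)=\frac{(T_*-T)_+^2}{4T}.
\]
If $T>T_*$, then $\cC_{\rm dis}(\delta,T)$ stays bounded as $\delta\to0$.
\end{theorem}

The upper bounds rest on two spectral inequalities, proved in Section \ref{sec3}. Let $-A_\delta$ be the generator of the free evolution, and let $E_\lambda$ be the span of the eigenfunctions of $A_\delta$ with eigenvalue at most $\lambda$. Let $\xi_\delta(\lambda)$ be the nonnegative root of
\[
\xi+\delta\xi^2=\lambda.
\]

\begin{theorem}\label{spec}
The following estimates hold for all $\delta\in[0,1]$, $\lambda\ge2$ and $F=(f,f_\Gamma)\in E_\lambda$, with $C$ independent of $\delta$, $\lambda$ and $F$.
\begin{enumerate}
\item[(i)] For every $\Omega$ and $\omega$, one has $\|F\|\le\exp\big(C\xi_\delta(\lambda)\big)\|f\|_{L^2(\omega)}$.
\item[(ii)] For $\Omega=\Omega_h$, with the same quantifiers as in Theorem \textup{\ref{main}(iii)},
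\[
\|F\|\le\exp\Big(C\lambda^\eps\big(\sqrt\lambda+\xi_\delta(\lambda)^{1-1/N}\big)\Big)\|f\|_{L^2(\omega)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A surface wave of tangential frequency $\xi$ is damped at the rate $\xi+\delta\xi^2$. Under an analytic boundary it reaches $\omega$ with amplitude $\e^{-c\xi}$, as Steklov eigenfunctions do \cite{GT}. Comparing the two effects gives $1/(\delta T)$. The limiting rate $\xi$ is that of the half-heat equation, which is not null controllable from an arc of the circle \cite{Ko}. A rough boundary converts a small part of the wave into low frequencies, which penetrate the bulk. The main task is to show that no combination of waves can cancel this leakage. The role of low frequency components of single Steklov eigenfunctions was pointed out, for analytic planar domains, by Bruno and Galkowski \cite{BG}.
\end{remark}

\begin{remark}
Several classical ideas are used. The harmonic extension of sums of eigenfunctions and the frequency-by-frequency control come from \cite{LR,JL}, in the impulse form of \cite{BP,CGMZ2}. The Carleman weight is that of \cite{FI}. The complex distortion is borrowed from resonance theory \cite{Hu}, and the use of sums of independent rank-one operators goes back to \cite{Ru}. We do not use the logarithmic convexity estimates of \cite{CGMZ1,CGMZ2}.
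\end{remark}

Section \ref{sec2} fixes the framework and collects the tools. Section \ref{sec3} contains the proof of Theorem \ref{spec}. In Section \ref{sec4} we construct the feedback, prove the lower bounds and treat the ball.

\section{Functional setting}\label{sec2}
Capital letters denote elements of $\LL$, and the matching small letters denote their components. Spaces are complexified when needed. For $X\subset\Omega$, we write $\|U\|_{L^2(X)}=\|u\|_{L^2(X)}$. The form
\[
\mathcal E_\delta(U,V)=\int_\Omega\nabla u\cdot\nabla\bar v+\delta\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma\bar v_\Gamma
\]
is defined on the pairs $(u,u_{|\Gamma})$ with $u\in H^1(\Omega)$, and also $u_{|\Gamma}\in H^1(\Gamma)$ if $\delta>0$. It is closed and densely defined. The associated operator $A=A_\delta\ge0$ is self-adjoint with compact resolvent. By elliptic regularity its eigenfunctions lie in $H^2(\Omega)$, with traces in $H^2(\Gamma)$ if $\delta>0$ (see \cite{MMS}; for $\delta=0$ the eigenvalue problem is a Robin problem). On their span,
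\begin{equation}\label{op}
AU=\big(-\Delta u,\ \partial_\nu u+\delta P^2u_\Gamma\big),\qquad P=\sqrt{-\Delta_\Gamma}.
\end{equation}
The solution of \eqref{sys} is
\[
\Psi(t)=\e^{-tA}\Psi_0+\sum_{\tau_k\le t}\e^{-(t-\tau_k)A}\big(\mathbf 1_\omega\cL_k\Psi(t_k),0\big).
\]
The ratio $\xi_\delta(\lambda)/\lambda$ is nonincreasing, and
\begin{equation}\label{xi}
\tfrac12\min\{\lambda,\sqrt{\lambda/\delta}\}\le\xi_\delta(\lambda)\le\min\{\lambda,\sqrt{\lambda/\delta}\},\qquad\xi_\delta(\lambda)\ge\sqrt{\lambda/2}\quad\text{for }\lambda\ge2.
\end{equation}
The constants of this section do not depend on $\delta$. They can be chosen uniformly over the domains $\Omega_h$, which are uniformly of class $C^4$ and close to $\Omega_0$.

\subsection{Harmonic extension}
For $F\in E_\lambda$, put $\hat F(y)=\cosh(y\sqrt A)F$. Its bulk component $\hat f(x,y)$ is harmonic in $\Omega\times\R$, with Cauchy data $(f,0)$ at $y=0$. Moreover,
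\begin{equation}\label{ext}
\|F\|\le\|\hat F(y)\|\le\e^{|y|\sqrt\lambda}\|F\|,\qquad\|\partial_y\hat F(y)\|\le\sqrt\lambda\,\|\hat F(y)\|.
\end{equation}
Interior estimates and the H\"older stability of the Cauchy problem for harmonic functions \cite{ARRV,JL} give the following standard fact. For $r,R,Y>0$ there are $C>0$ and $\vartheta\in(0,1)$ such that, for every ball $B\subset\Omega$ of radius $r$, every $\lambda\ge2$ and every $F\in E_\lambda$,
\begin{equation}\label{cauchy}
|\hat f|+|\nabla\hat f|\le\e^{C\sqrt\lambda}\|f\|_{L^2(B)}^\vartheta\|F\|^{1-\vartheta}\qquad\text{where }\dist(x,\Gamma)\ge R,\ |y|\le Y.
\end{equation}

\subsection{The normal derivative in a collar}
For $D>0$ and $0\le z\le D^{-2}$, set
\[
m_D(p)=\sqrt{p^2-z}\,\coth\big(D\sqrt{p^2-z}\big),\qquad p\ge0.
\]
This is a smooth real function. From the behaviour of $\sqrt x\coth\sqrt x$ on $[-1,\infty)$ we get, with absolute constants,
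\begin{equation}\label{symb}
\begin{gathered}
m_D\ge\frac1{2D},\qquad|m_D(p)-p|\le\frac CD,\qquad|m_D'|\le C,\\
|m_D(p)-p|\le\frac zp+Cp\,\e^{-pD}\quad\text{if }pD\ge2.
\end{gathered}
\end{equation}

\begin{lemma}\label{collar}
There is $D_0>0$ such that, if $D\le D_0$, $0\le z\le D^{-2}$, and $v\in H^2(\Omega)$ vanishes where $\dist(\cdot,\Gamma)\ge D$, then
\[
\|\partial_\nu v-m_D(P)v_{|\Gamma}\|_{L^2(\Gamma)}\le C\sqrt D\,\big(\|\nabla v\|_{L^2(\Omega)}+\|(\Delta+z)v\|_{L^2(\Omega)}\big).
\]
\end{lemma}

\begin{proof}
In normal coordinates $(x,t)\in\Gamma\times(0,D)$, the Euclidean metric differs from the product metric by $O(t)$. Let $g$ be a finite sum of eigenfunctions of $P$, and put
\[
\tilde g(\cdot,t)=k(t,P)g,\qquad k(t,p)=\frac{\sinh\big((D-t)\sqrt{p^2-z}\big)}{\sinh\big(D\sqrt{p^2-z}\big)}.
\]
We have $|k|\le C\e^{-pt/2}$ and $|\partial_tk|\le C(p+D^{-1})\e^{-pt/2}$. Hence
\[
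\|\tilde g\|_{L^2}+\|t\nabla\tilde g\|_{L^2}\le C\sqrt D\,\|g\|_{L^2(\Gamma)}.
\]
Green's formula in the collar reads
\[
\int_\Gamma g\,\partial_\nu v=\int(\nabla v\cdot\nabla\tilde g-zv\tilde g)+\int\tilde g\,(\Delta+z)v.
\]
Computed with the product metric, the first integral on the right equals $\int_\Gamma v\,m_D(P)g$. The change of metric costs at most
\[
C\|\nabla v\|_{L^2}\|t\nabla\tilde g\|_{L^2}+CzD\|v\|_{L^2}\|\tilde g\|_{L^2}.
\]
We conclude with $\|v\|_{L^2}\le CD\|\nabla v\|_{L^2}$ and $zD^2\le1$.
\end{proof}

\subsection{Three quoted estimates}
Let $(p_i^2,Y_i)$ be the eigenvalues and orthonormal eigenfunctions of minus the Laplacian on a closed $n$-manifold. Then
\begin{equation}\label{cluster}
\sum_{p\le p_i\le p+1}|Y_i(x)|^2\le C(1+p)^{n-1}.
\end{equation}
This is H\"ormander's bound \cite{Ho}. By \cite{Sm}, it requires only uniform ellipticity and a $C^{1,1}$ bound on the metric. It is elementary for $n=1$.

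If $X=\sum_i\sigma_ix_i$, with independent fair signs $\sigma_i$ and vectors $x_i$ in a Hilbert space, then by \cite{Pi}
\begin{equation}\label{pinelis}
\mathbb P(\|X\|\ge t)\le2\exp\big(-t^2/(2\E\|X\|^2)\big).
\end{equation}

If $Z_i$ are independent centred symmetric $m\times m$ matrices with $\|Z_i\|\le R$, then by the matrix Bernstein inequality \cite{Tr}
\begin{equation}\label{tropp}
\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{\|\sum\E Z_i^2\|+Rt/3}\Big).
\end{equation}

\section{Proof of the spectral inequalities}\label{sec3}

\subsection{Proof of Theorem \ref{spec}(i)}
Write $\xi=\xi_\delta(\lambda)$. The proof has three steps.

\medskip\noindent\textbf{Step 1. A Bernstein inequality.}
Let $F\in E_\lambda$. Apply Lemma \ref{collar} with $D=D_0$ and $z=0$ to the product of $f$ with a fixed cutoff. This gives $\|\partial_\nu f-Pf_\Gamma\|_{L^2(\Gamma)}\le C\lambda\|F\|$. By \eqref{op}, it follows that $\|(P+\delta P^2)f_\Gamma\|_{L^2(\Gamma)}\le C\lambda\|F\|$. Since $p\le\xi+\frac\xi\lambda(p+\delta p^2)$ for all $p\ge0$, we obtain
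\begin{equation}\label{bern}
\|\nabla_\Gamma f_\Gamma\|_{L^2(\Gamma)}\le C\xi\|F\|.
\end{equation}

\medskip\noindent\textbf{Step 2. A Carleman estimate without boundary condition.}
Fix a ball $\omega_0\Subset\omega$. The construction of \cite[Lemma 1.1]{FI} provides $g_0\in C^3(\overline\Omega)$, positive in $\Omega$, with no critical point outside $\omega_0$, such that $g_0=0$ and $\partial_\nu g_0\le-2c_0<0$ on $\Gamma$. Put
\[
\varphi_0(x,y)=g_0(x)-c_0\big(\sqrt{1+y^2}-1\big),\qquad\varphi=\e^{\kappa_0\varphi_0}.
\]
We have $\varphi_0\ge-c_0$ for $|y|\le1$. Choose $Y>2$ so that $\varphi_0\le-c_0-1$ for $|y|\ge Y-1$. Let $Z=\Omega\times(-Y,Y)$, $Z_0=\omega_0\times(-Y,Y)$ and $S=\Gamma\times(-Y,Y)$. In this step and the next, $\nabla$ and $\Delta$ act in $(x,y)$.

Let $g\in H^2(Z)$ be real and vanish near $y=\pm Y$, and put $v=\e^{\tau\varphi}g$. The functions
\[
I_1=\Delta v+\tau^2|\nabla\varphi|^2v,\qquad I_2=-2\tau\nabla\varphi\cdot\nabla v-2\tau v\Delta\varphi
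\]
satisfy $I_1+I_2=\e^{\tau\varphi}\Delta g-\tau v\Delta\varphi$. Integration by parts gives
\begin{align*}
\int_ZI_1I_2={}&\tau\int_Z\big(2\nabla^2\varphi(\nabla v,\nabla v)+\Delta\varphi|\nabla v|^2+2v\nabla\Delta\varphi\cdot\nabla v\big)\\
&+\tau^3\int_Z\big(2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-|\nabla\varphi|^2\Delta\varphi\big)v^2+\tau\int_SJ,
\end{align*}
where
\[
J=\partial_\nu\varphi|\nabla v|^2-2\partial_\nu v\,\nabla\varphi\cdot\nabla v-\tau^2|\nabla\varphi|^2\partial_\nu\varphi\,v^2-2\Delta\varphi\,v\,\partial_\nu v.
\]
We have $\nabla^2\varphi=\kappa_0^2\varphi\,\nabla\varphi_0\otimes\nabla\varphi_0+O(\kappa_0\varphi)$. So we can fix $\kappa_0$ such that, for large $\tau$, the bulk integrands add up to at least $c(\tau|\nabla v|^2+\tau^3v^2)$ outside $Z_0$.

On $S$, put $a=-\partial_\nu\varphi\ge c$. Then $\nabla_\Gamma\varphi=0$ and $|\partial_y\varphi|\le a/2$, so
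\[
J\ge\tfrac a2(\partial_\nu v)^2-\tfrac{3a}2(\partial_yv)^2-a|\nabla_\Gamma v|^2+\tau^2a^3v^2-C|v\,\partial_\nu v|.
\]
Also $(\partial_yv)^2\le\frac12\tau^2a^2v^2+2\e^{2\tau\varphi}(\partial_yg)^2$. Therefore, for large $\tau$,
\begin{equation}\label{carl}
\begin{split}
\tau^3\int_Z\e^{2\tau\varphi}g^2+\tau^3\int_S\e^{2\tau\varphi}g^2\le{}&C\int_Z\e^{2\tau\varphi}|\Delta g|^2+\e^{C\tau}\|g\|_{H^1(Z_0)}^2\\
&+C\tau\int_S\e^{2\tau\varphi}\big(|\partial_yg|^2+|\nabla_\Gamma g|^2\big).
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 3. Absorption of the tangential terms.}
Let $F\in E_\lambda$ be real, and let $\Xi\ge\sqrt\lambda$ satisfy
\begin{equation}\label{Xi}
\|\nabla_\Gamma\hat f(\cdot,y)\|_{L^2(\Gamma)}\le\Xi\,\|\hat F(y)\|\quad\text{for all }y.
\end{equation}
Apply \eqref{carl} to $g=\chi(y)\hat f$, where $\chi\in C_c^\infty(-Y,Y)$ equals $1$ for $|y|\le Y-1$. For fixed $y$, the function $\varphi$ takes its minimum $\varphi_\Gamma(y)$ at every point of $\Gamma$. So the left side of \eqref{carl} is at least $\tau^3I$, where
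\[
I=\int\e^{2\tau\varphi_\Gamma(y)}\chi(y)^2\|\hat F(y)\|^2\,\mathrm dy\ge\e^{2\tau\varphi_1}\|F\|^2,\qquad\varphi_1=\e^{-\kappa_0c_0}.
\]
By \eqref{ext} and \eqref{Xi}, the right side is at most
\[
C\tau\Xi^2I+C\tau\,\e^{2\tau\varphi_2+C\sqrt\lambda}\|F\|^2+\e^{C\tau}\|\hat f\|^2_{H^1(Z_0)},\qquad\varphi_2=\e^{-\kappa_0(c_0+1)}<\varphi_1.
\]
If $\tau$ is a large fixed multiple of $\Xi$, the first two terms are absorbed. With \eqref{cauchy}, this yields
\begin{equation}\label{specXi}
\|F\|\le\e^{C\Xi}\|f\|_{L^2(\omega)}.
\end{equation}
By \eqref{bern}, applied to $\hat F(y)$, and by \eqref{xi}, we may take $\Xi=C\xi$. \qed

\subsection{Random domains: the estimate at one scale}
Theorem \ref{spec}(ii) will follow from the next statement. Put
\[
M=\max\big\{\sqrt\lambda,\ \xi_\delta(\lambda)^{n/N}\big\}\le\lambda^{n/N}.
\]

\begin{proposition}\label{scale}
Let $0<\eps<1/(10N)$, let $s\ge10N/\eps$ be an integer, and let $r>0$. There is $\lambda_0=\lambda_0(\Omega_0,\eps,s,r)$ with the following property. Assume that $\lambda\ge\lambda_0$ and
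\begin{equation}\label{H}
2^{j_0}\le\log\lambda,\qquad s\le s_j\le s+1\quad\text{whenever }\log\lambda\le2^j\le\lambda^2.
\end{equation}
Then, outside an event of probability at most $1/\lambda$,
\[
\|F\|\le\exp(\lambda^{3\eps}M)\|f\|_{L^2(B)}
\]
for all $\delta\in[0,1]$, all $F\in E_\lambda$ and all balls $B\subset\Omega_h$ of radius $r$.
\end{proposition}

\begin{proof}
Write $\Omega=\Omega_h$. All constants depend only on $\Omega_0,\eps,s,r$, and $\lambda$ is large in terms of these. The symbol $O(\lambda^{-\infty})$ means $O(\lambda^{-m})$ for every $m$. In Steps 1 to 5 the signs are arbitrary, and we assume that for some $\delta$, $B$ and $F\in E_\lambda$,
\begin{equation}\label{absurd}
\|F\|=1,\qquad\|f\|_{L^2(B)}\le\exp(-\lambda^{3\eps}M).
\end{equation}
Steps 6 and 7 show that this is improbable. Let $\mu$ be the power of two in $[\lambda^\eps M,2\lambda^\eps M)$, and put
\[
d=\frac1{\lambda^{2\eps}M},\qquad W=\frac\lambda M\in[\lambda^{1/N},\sqrt\lambda],\qquad\cO=\{x\in\Omega:\dist(x,\Gamma)\ge d/2\}.
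\]
Let $\theta$ be a cutoff equal to $1$ where $\dist(\cdot,\Gamma)\le2d/3$ and to $0$ where $\dist(\cdot,\Gamma)\ge d$, with $|\nabla^i\theta|\le Cd^{-i}$ for $i\le2$.

\medskip\noindent\textbf{Step 1. Smallness outside a thin layer.}
We claim that
\begin{equation}\label{small}
\|\e^{\ii\sigma A/W}F\|_{L^2(\cO)}=O(\lambda^{-\infty})\qquad\text{for real }|\sigma|\le\lambda^\eps.
\end{equation}
Let $m=\lceil10\lambda^\eps M\rceil$ and $G=\sum_{i<m}(\ii\sigma A/W)^iF/i!$. Since $|\sigma|\lambda/W\le m/10$, we have $\|G-\e^{\ii\sigma A/W}F\|\le\e^{-m}$. So $\|G\|\le2$, and it suffices to bound $g$ on $\cO$.

Let $R_0\le1$ be a uniform radius of interior tangent balls. The extension of $A^iF$ is $\partial_y^{2i}\hat F$. By \eqref{cauchy} and the Cauchy estimates for harmonic functions,
\[
|\hat g|\le(Cm)^{2m}\exp\big(C\sqrt\lambda-\vartheta\lambda^{3\eps}M\big)\le\exp(-c\lambda^{3\eps}M)
\]
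where $\dist(x,\Gamma)\ge R_0/2$ and $|y|\le1$. Write $\mathbb B(x,\rho)$ for the ball of $\R^{N+1}$ with centre $(x,0)$ and radius $\rho$. We have obtained the following property for $\rho=R_0$:
\begin{equation}\label{rho}
\|\hat g\|_{L^2(\mathbb B(x,\rho/2))}\le\exp(-c\lambda^{3\eps}M\rho)\quad\text{whenever }x\in\Omega,\ \dist(x,\Gamma)\ge\rho.
\end{equation}

Assume \eqref{rho} for some $\rho\le R_0$, and let $\max\{\lambda^{-\eps}\rho,d/2\}\le\rho'\le\rho$. If $\dist(x,\Gamma)\ge\rho'$, there is $x'$ with $B(x,\rho')\subset B(x',\rho)\subset\Omega$. Then $\mathbb B(x,\rho'/2)\subset\mathbb B(x',\rho-\rho'/2)$. For a harmonic function, the logarithm of the $L^2$ norm on concentric balls is convex in the logarithm of the radius. We use this with the radii $\rho/2$, $\rho-\rho'/2$ and $\rho$. The exponent of the smallest ball is at least $\rho'/(2\rho)$. Hence, by \eqref{ext},
\[
\|\hat g\|_{L^2(\mathbb B(x,\rho'/2))}\le3\exp\big(\rho\sqrt\lambda-\tfrac c2\lambda^{3\eps}M\rho'\big)\le\exp\big(-\tfrac c4\lambda^{3\eps}M\rho'\big).
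\]
After at most $1+1/\eps$ such steps we reach $\rho=d/2$, with a constant $c$ independent of $\lambda$. The mean value property then gives $|g|\le Cd^{-(N+1)/2}\exp(-c\lambda^\eps)$ on $\cO$. This proves \eqref{small}.

\medskip\noindent\textbf{Step 2. Reduction to a spectral window.}
Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. For some multiple $z$ of $W$ in $[0,2\lambda]$, the vector $\chi((A-z)/W)F$ has norm at least $1/\lambda$. Let $U$ be this vector divided by its norm, and put
\[
U_i=\Big(\frac{A-z}W\Big)^iU\in E_\lambda,\qquad\text{so that }\|U_i\|\le1.
\]
Write $t^i\chi(t)$ as a Fourier integral in $\sigma$. Use \eqref{small} for $|\sigma|\le\lambda^\eps$, and the rapid decay of the Fourier transform elsewhere. For each fixed $i$, this gives
\begin{equation}\label{neg}
\|u_i\|_{L^2(\cO)}=O(\lambda^{-\infty}).
\end{equation}
By Caccioppoli's inequality, the same bound holds for $\nabla u_i$ on the support of $\nabla\theta$.

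\medskip\noindent\textbf{Step 3. The trace is a surface wave.}
In this step, $|\cdot|_\Gamma$ is the norm of $L^2(\Gamma)$ and $i\in\{0,1\}$. We have
\[
\|\nabla(\theta u_i)\|_{L^2(\Omega)}\le2\sqrt\lambda,\qquad\|(\Delta+z)(\theta u_i)\|_{L^2(\Omega)}\le2W\le2\sqrt\lambda.
\]
Poincar\'e's inequality in the layer gives $\|u\|_{L^2(\Omega)}\le Cd\sqrt\lambda=o(1)$. Thus $|u_\Gamma|_\Gamma=1-o(1)$. By Lemma \ref{collar},
\begin{equation}\label{dn}
|\partial_\nu u_i-m_D(P)u_{i,\Gamma}|_\Gamma\le C\sqrt{\lambda/\mu}\le CW\qquad\text{for }D=d\text{ and }D=1/\mu.
\end{equation}
Write $\mathsf m=m_{1/\mu}$. The boundary component of \eqref{op} yields
\begin{equation}\label{beq}
\big|(\mathsf m(P)+\delta P^2-z)u_{i,\Gamma}\big|_\Gamma\le CW.
\end{equation}

Put $q=\xi_\delta(z)$, so that $p+\delta p^2-z=(p-q)(1+\delta p+\delta q)$. We first show that $q$ is large. By \eqref{symb} and \eqref{beq}, $|(P-q)u_\Gamma|_\Gamma\le C\mu=o(1/d)$. On the other hand, $m_d(p)-\mathsf m(p)\ge1/(5d)$ for $p\le1/(4d)$. So the two cases of \eqref{dn} show that the spectral component of $u_\Gamma$ with $P\le1/(4d)$ has norm $o(1)$. These two facts force
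\[
q\ge\frac1{5d}\ge\frac{\lambda^\eps\mu}{10}.
\]

Put $w=W/z$. Then
\begin{equation}\label{w}
\frac1{2M}\le w\le5\lambda^{-2\eps},\qquad1\le wq,\qquad wq^n\le2^nM^n.
\end{equation}
Only the last bound needs comment. If $n=1$, then $wq\le W\le M$. If $n\ge2$, then $q^n/z=q^{n-1}/(1+\delta q)$ increases with $q$, and $q\le2\xi_\delta(\lambda)$. Hence $wq^n\le2^n\xi_\delta(\lambda)^n/M\le2^nM^n$.

By \eqref{symb}, $|\mathsf m(p)-p|\le CW$ for $p\ge q/2$, and $|\mathsf m(p)-p|\le|p-q|/2$ for $p\le q/2$. Therefore, for all $p\ge0$,
\[
\frac zq\,|p-q|\le|p+\delta p^2-z|\le2|\mathsf m(p)+\delta p^2-z|+CW.
\]
Put $\tilde q=\mathsf m(q)=q(1+o(1))$. From \eqref{beq}, \eqref{dn}, the bound $|\mathsf m'|\le C$ and $\sqrt{\lambda/\mu}\le q\sqrt w$, we conclude that
\begin{equation}\label{wave}
|(P-q)u_{i,\Gamma}|_\Gamma\le Cwq,\qquad|\partial_\nu u_i-\tilde q\,u_{i,\Gamma}|_\Gamma\le Cq\sqrt w.
\end{equation}

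Set $\varpi=\lceil wq\rceil$, and from now on replace $q$ by $\lceil q\rceil$. Then \eqref{wave} still holds, $q+\delta q^2\le2z$, and $\varpi/q\asymp w$. Moreover, $(\mu,q,\varpi)$ is an \emph{admissible triple}. By this we mean a triple of positive integers, with $\mu$ a power of two, such that
\begin{equation}\label{adm}
\lambda^{1/2+\eps}\le\mu\le10\lambda^{-\eps}q,\qquad q\le3\lambda,\qquad\varpi q^{n-1}\le4^n\lambda^{-\eps}\mu^n.
\end{equation}

\medskip\noindent\emph{Objects attached to an admissible triple.}
None of the following depends on $\delta$. Put
\[
\beta=\lambda^{\eps/20},\qquad\kappa=\frac{\eps}{40(s+N)},\qquad q_-=\lambda^{-\kappa}q\ge\mu,\qquad\eta=\lambda^{3-s/2-s\eps}.
\]
Split \eqref{model} as $h=h^\flat+h^\sharp$ and $h^\sharp=\hmid+\hhi$. The parts $h^\flat$, $\hmid$ and $\hhi$ collect the terms with $2^j\le\mu$, with $\mu<2^j\le q_-$, and with $2^j>q_-$. By \eqref{H}, $a_j\le(\log\lambda)^s2^{-sj}$ for $2^j>\mu$. Hence, for all $i\ge0$,
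\begin{equation}\label{sizes}
\|h^\flat\|_{C^{i+2}}\le C_i\mu^i,\qquad\|h^\sharp\|_{C^2}\le\eta,\qquad\|\hmid\|_{C^{i+2}}\le C_i\eta\,q_-^i.
\end{equation}
Let $\Gamma^\flat=\partial\Omega_{h^\flat}$, with Laplacian $\Delta_\flat=-P_\flat^2$. We identify $\Gamma$ and $\Gamma^\flat$ with $\Gamma_0$ through the graph maps. Their metrics differ by $O(\eta)$. For $g\in H^1(\Gamma_0)$, define
\[
\cN(g)^2=\|g\|^2_{L^2(\Gamma^\flat)}+\varpi^{-2}\|(P_\flat-q)g\|^2_{L^2(\Gamma^\flat)}.
\]

Choose $j_*$ with $Lq\le2^{j_*}<2Lq$, where $L=L(\Omega_0)\ge1$ is fixed in Step 6. Put $a_*=a_{j_*}q^{-n/2}$. We have $a_j\le2^{(s+1)(j_*-j)}a_{j_*}$ for $j\le j_*$, and $a_j\le2^{-5(j-j_*)}a_{j_*}$ for $j\ge j_*$. Also $a_{j_*}\ge2^{-(s+1)j_*}$. By the choice of $\kappa$,
\begin{equation}\label{amp}
\sum_{2^j>q_-}a_j\Big(1+\frac{2^j}q\Big)^2\Big(1+\frac q{2^j}\Big)^{n/2}\le\beta a_{j_*},\qquad a_*\ge c\lambda^{-s-1-n/2}.
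\end{equation}

The \emph{cells} $Q$ are the balls $B(x_{jl},2^{1-j})$ with $2^j=\mu$, and $\chi_Q$ are the corresponding functions $\chi_{jl}$. The cells have bounded overlap, and there are $O(\mu^n)$ of them. A \emph{family of order} $i\in\{0,1,2\}$ is a collection $e=(e_Q)$ of $i$-tensor fields with $|e_Q|\le\mathbf 1_Q$. It defines an operator
\[
S_eg=\Big(\frac1{a_*q^i}\int_{\Gamma^\flat}g\;e_Q\cdot\nabla^i\hhi\Big)_Q
\]
with values in $\ell^2$, whose norm we write $|\cdot|$. The Cauchy--Schwarz inequality, \eqref{amp} and \eqref{adm} give the deterministic bound
\begin{equation}\label{crude}
|S_eg|\le C\beta(q/\mu)^{n/2}\|g\|_{L^2}\le C\beta^{-9}(q/\varpi)^{1/2}\|g\|_{L^2}.
\end{equation}

We return to $U$. The norm $|(P-q)g|_\Gamma$ is comparable to
\[
\sup_{g'\ne0}\frac{\big|\int_\Gamma(\nabla_\Gamma g\cdot\nabla_\Gamma g'-q^2gg')\big|}{|\nabla_\Gamma g'|_\Gamma+q|g'|_\Gamma},
\]
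and the same is true on $\Gamma^\flat$. For $g=u_\Gamma$, changing the metric in the numerator alters this quantity by $O(\eta q)$. So \eqref{wave} implies
\begin{equation}\label{Nu}
\|u_\Gamma\|_{L^2(\Gamma^\flat)}\ge\tfrac12,\qquad\cN(u_\Gamma)\le C.
\end{equation}

\medskip\noindent\textbf{Step 4. Test functions and intermediate frequencies.}
Expand $U=\sum c_j\Phi_j$ in eigenfunctions, with eigenvalues $\lambda_j\in[z-W,z+W]$. Let $X$ be $\Omega$ or $\Gamma$. Let $g(\zeta)=\sum_ig_i(\zeta-z)^i$ be a bounded holomorphic $L^2(X)$-valued function on the disc $|\zeta-z|<z/2$. Put
\[
[g]_X=\sum_jc_j\int_X\phi_j\,g(\lambda_j)=\sum_{i\ge0}W^i\int_Xu_i\,g_i.
\]
Cauchy's estimates give $W^i\|g_i\|\le(2w)^i\sup\|g\|$. Thus $|[g]_X|\le2\sup\|g\|$. If $g$ is supported in $\cO$, then \eqref{neg} and \eqref{w} improve this to $|[g]_\Omega|=O(\lambda^{-\infty})\sup\|g\|$.

Let $\cB_\zeta v=\partial_\nu v-\delta\Delta_\Gamma v-\zeta v$ on $\Gamma$, and let $\cB_\zeta^\flat$ be the same operator on $\Gamma^\flat$. Green's formula and \eqref{op} give
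\[
\int_\Gamma\phi_j\,\cB_{\lambda_j}v=\int_\Omega\phi_j\,(\Delta+\lambda_j)(\theta v).
\]
The derivatives of $\theta$ are supported in $\cO$. So if $v(\zeta)$ is holomorphic on the disc, with values in $C^2(\supp\theta)$ and norm $O(\lambda^2)$, then
\begin{equation}\label{test}
\big|[\cB_\zeta v]_\Gamma\big|\le C\sup_\zeta\|(\Delta+\zeta)v(\zeta)\|_{L^\infty(\supp\theta)}+O(\lambda^{-\infty}).
\end{equation}

As a first application, we show that for $g(\zeta)$ polynomial in $\zeta$,
\begin{equation}\label{mid}
\sup_{|\zeta-z|<z/2}\|g(\zeta)\|_{C^i(\Gamma_0)}\le C_iq_-^i\ \text{ for all }i\quad\Longrightarrow\quad|[g]_\Gamma|\le C\lambda^2\eta.
\end{equation}
Use the coordinates $(x,t)\mapsto x-(t+h^\flat(x))\nu_0(x)$, in which $\Gamma^\flat=\{t=0\}$. By \eqref{sizes}, the $i$-th derivatives of the coefficients of $\Delta$ are $O(\mu^i)$. In the collar $0<t<1/\mu$ we have $\Delta\big(t(\mu^{-1}-t)\big)\le-1$. So the inverse of the Dirichlet Laplacian of the collar has norm at most $\mu^{-2}$ on $L^\infty$. Since $|\zeta|\mu^{-2}=o(1)$, the problem
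\[
(\Delta+\zeta)v=0,\qquad v_{|t=0}=g,\qquad v_{|t=1/\mu}=0
\]
has a solution $H_\zeta g$, holomorphic in $\zeta$, with $\|H_\zeta g\|_\infty\le2\|g\|_\infty$.

Let $\|\cdot\|_{(l)}$ be the $C^{l,1/2}$ norm after dilating all lengths by $\mu$. Schauder estimates at scale $1/\mu$ give $\|H_\zeta g\|_{(l)}\le C_l\|g\|_{(l)}$ for $l\ge2$. So the operator $K_\zeta=\partial_\nu H_\zeta-\delta\Delta_\flat$ satisfies
\[
\|K_\zeta g\|_{(l)}\le C_l\big(\mu\|g\|_{(l+1)}+\delta\mu^2\|g\|_{(l+2)}\big).
\]
For $g$ as in \eqref{mid}, induction on $i$ yields
\[
\|K_\zeta^ig\|_{(l)}\le C_{i,l}\,(q_-+\delta q_-^2)^i\,(q_-/\mu)^{l+1}.
\]
Here $q_-+\delta q_-^2\le4\lambda^{-\kappa}|\zeta|$. The function $v=-\sum_{i<m}\zeta^{-i-1}H_\zeta K_\zeta^ig$ therefore has $C^2$ norm $O(\lambda^2)$. For a large fixed $m$, it satisfies
\[
\cB^\flat_\zeta v=g-\zeta^{-m}K_\zeta^mg=g+O(\eta).
\]
Transport $v$ to $\Omega$ by using $h$ instead of $h^\flat$ in the coordinates. The transported function is defined on $\supp\theta$, because $\mu d=o(1)$. The coefficients of $\Delta$, $\partial_\nu$ and $\Delta_\flat$ change by $O(\eta)$. Thus $(\Delta+\zeta)v=O(\lambda^2\eta)$ and $\cB_\zeta v=g+O(\lambda^2\eta)$, and \eqref{test} gives \eqref{mid}.

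\medskip\noindent\textbf{Step 5. The first variation with respect to the boundary.}
We keep the coordinates based on $h^\flat$, in which $\Gamma=\{t=h^\sharp(x)\}$. On $\Gamma^\flat$ we have $\partial_\nu=-\gamma^{-1}\partial_t+V$. Here $\frac12\le\gamma\le1$, $V$ is a tangential field, and both are bounded in $C^1$.

Fix a cell $Q$ and a large integer $m$. Define $v=\sum_{i=0}^{m+1}v_i(x)t^i$ by
\begin{equation}\label{v1}
v_0=\chi_Q,\qquad v_1=-\gamma\big(\zeta\chi_Q+\delta\Delta_\flat\chi_Q-V\chi_Q\big),
\end{equation}
and by requiring that $(\Delta+\zeta)v$ vanish to order $m$ at $t=0$. This determines $v_2,\dots,v_{m+1}$ recursively, and $\cB^\flat_\zeta v=0$. The $v_i$ are supported in $Q$ and are polynomials in $\zeta$. The functions $v_1$ and $v_2$ are affine in $(\zeta,\delta)$.

Since $|\zeta|\le\mu^2$ and $\mu+\delta\mu^2\le2z$, the recursion gives $\|v_i\|_{C^l}\le Cz\mu^{i+l-1}$. Hence, for $|t|\le1/\mu$,
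\[
|\nabla^lv|\le Cz\mu^{l-1},\qquad|(\Delta+\zeta)v|\le Cz\mu\,(\mu|t|)^m.
\]
On $\supp\theta$ we have $\mu|t|\le C\lambda^{-\eps}$. For $m$ large, \eqref{test} therefore gives $|[\cB_\zeta v]_\Gamma|\le\eta^2$.

We now expand $\cB_\zeta v$. In $C^2(\Gamma)$ we have $v_{|\Gamma}=\chi_Q+v_1h^\sharp+O(\lambda^4\eta^2)$. Thus
\[
\cB_\zeta v=\big\{\partial_\nu v-\zeta\chi_Q-\delta\Delta_\Gamma\chi_Q\big\}-(\zeta+\delta\Delta_\Gamma)(v_1h^\sharp)+O(\lambda^5\eta^2).
\]
At each point, the expression in braces is a smooth function of $(h^\sharp,\nabla h^\sharp,\nabla^2h^\sharp)$. It vanishes at the origin, and its second derivatives are $O(z\mu^2)$. So it equals $\sum_{i=0}^2b_i\cdot\nabla^ih^\sharp+O(\lambda^3\eta^2)$. The coefficients are supported in $Q$ and have the form
\[
b_i=b_i^0+\zeta b_i^1+\delta b_i^2,
\]
where the $b_i^l$ depend only on $Q$ and $h^\flat$. They satisfy, term by term,
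\begin{equation}\label{b}
|b_0|\le C(\mu^2+|\zeta|\mu+\delta\mu^3),\qquad|b_1|\le C(\mu+\delta\mu^2),\qquad|b_2|\le C\delta\mu,
\end{equation}
and each derivative costs a factor $\mu$. Indeed, there are three contributions.
\begin{itemize}
\item Moving the point at which $\partial_\nu v$ is evaluated contributes $O(|\nabla v|+|\nabla^2v|)$, taken at $t=0$, to $b_0$.
\item The derivative of the unit normal with respect to $\nabla h^\sharp$ is tangent to $\Gamma^\flat$. It contributes only $O(|\nabla\chi_Q|)$ to $b_1$.
\item In $\Delta_\Gamma\chi_Q$, the second derivatives of $\chi_Q$ have coefficients depending on $(h^\sharp,\nabla h^\sharp)$, while $\nabla^2h^\sharp$ multiplies first derivatives only.
\end{itemize}
Every term in the bound for $b_i$ is at most $Cz\mu q^{-i}$.

Next we remove $\hmid$. In its contribution, $\Delta_\Gamma$ may be replaced by $\Delta_\flat$ at the cost of $O(\lambda^3\eta^2)$. The resulting function, divided by $\lambda^3\eta$, satisfies the hypothesis of \eqref{mid}. Therefore
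\begin{equation}\label{rel}
\Big|\Big[-(\zeta+\delta\Delta_\Gamma)(v_1\hhi)+\sum_{i=0}^2b_i\cdot\nabla^i\hhi\Big]_\Gamma\Big|\le C\lambda^5\eta^2.
\end{equation}
Since $(\lambda_j+\delta\Delta_\Gamma)\phi_j=\partial_\nu\phi_j$, the bracket in \eqref{rel} equals
\begin{equation}\label{expl}
\int_\Gamma\big(-v_1(z)\,\partial_\nu u+W\gamma\chi_Q\,\partial_\nu u_1\big)\hhi+\sum_{i=0}^2\int_\Gamma\big(u\,b_i(z)+Wu_1b_i^1\big)\cdot\nabla^i\hhi.
\end{equation}

Divide by $a_*z\tilde q$, and take the $\ell^2$ norm over the cells. By \eqref{amp} and $s\eps\ge10N$, the right side of \eqref{rel} contributes at most $C\lambda^{n+12-2s\eps}=o(1)$. We now make three changes in \eqref{expl}: we drop the terms containing $u_1$, we replace $\partial_\nu u$ by $\tilde qu_\Gamma$, and we integrate over $\Gamma^\flat$ instead of $\Gamma$. By \eqref{wave} and \eqref{b}, the resulting errors are boundedly many terms $S_eg$ with $\|g\|_{L^2}\le C\sqrt w$. They are $o(1)$ by \eqref{crude}.

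Let $e^0=(\gamma\chi_Q)_Q$. Let $\mathcal F$ consist of the collections $(\gamma\Delta_\flat\chi_Q)_Q$, $(\gamma V\chi_Q)_Q$ and $(b_i^l)_Q$ for $0\le i,l\le2$. We discard those that vanish, and divide each of the others by its supremum norm. These are at most eleven families, and they depend only on $\mu$ and $h^\flat$. By \eqref{v1} and \eqref{b}, they enter with scalar coefficients $O(\mu/q)$. We have proved that
\begin{equation}\label{key}
|S_{e^0}u_\Gamma|\le C\lambda^{-\eps}\sum_{e\in\mathcal F}|S_eu_\Gamma|+o(1).
\end{equation}

\medskip\noindent\textbf{Step 6. The probabilistic estimate.}
Fix an admissible triple, condition on the signs in $h^\flat$, and fix a family $e$ of order $i$. We claim that with probability at least $1-\e^{-\beta}$, for all $g\in H^1(\Gamma^\flat)$,
\begin{equation}\label{prob}
|S_eg|\le C\beta\,\cN(g),\qquad\text{and, if }e=e^0,\qquad|S_{e^0}g|\ge c\|g\|_{L^2}-C\beta^{-1}\cN(g).
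\end{equation}

We begin with expectations. Write $(S_eg)_Q=\int_{\Gamma^\flat}\varsigma_Qg$, where $\varsigma_Q$ is linear in the remaining signs. The Cauchy--Schwarz inequality on each $\supp\chi_{jl}$ and \eqref{amp} give
\begin{equation}\label{var}
\E\Big|\int\varsigma_Qg\Big|^2\le\frac C{a_*^2}\sum_{2^j>q_-}a_j^2\Big(\frac{2^j}q\Big)^{2i}2^{-nj}\|g\|^2_{L^2(Q)}\le C\beta^2\|g\|^2_{L^2(Q)}.
\end{equation}
Let $\mathcal H$ be the range of $\mathbf 1_{[0,2q]}(P_\flat)$. Its dimension is $O(q^n)$. Poincar\'e's inequality on the balls of generation $j_*$ shows that every $g'\in H^1(\Gamma^\flat)$ satisfies
\[
\|g'\|_{L^2}^2\le C2^{nj_*}\sum_l\Big|\int\chi_{j_*l}\,g'\Big|^2+C4^{-j_*}\|\nabla g'\|_{L^2}^2.
\]
Apply this to $g'=\gamma\chi_Qg$ with $g\in\mathcal H$, and sum over $Q$. The left sides add up to at least $c\|g\|_{L^2}^2$, and the gradient terms to at most $CL^{-2}\|g\|_{L^2}^2$. Here $c$ and $C$ depend only on $\Omega_0$. We fix $L$ so that the gradient terms are absorbed. Keeping only the signs of generation $j_*$ in the variance, we find
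\begin{equation}\label{mean}
\E|S_{e^0}g|^2\ge q^n\sum_{Q,l}\Big|\int\chi_{j_*l}\,\gamma\chi_Qg\Big|^2\ge c\|g\|_{L^2}^2,\qquad g\in\mathcal H.
\end{equation}

We turn to concentration. Put
\[
R=\big(1+\varpi^{-2}(P_\flat-q)^2\big)^{-1/2}\mathbf 1_{[0,2q]}(P_\flat),\qquad X_Q=R\varsigma_Q\in\mathcal H.
\]
Apply \eqref{var} to each eigenfunction of $P_\flat$, and sum with the help of \eqref{cluster}. By \eqref{adm},
\begin{equation}\label{count}
\E\|X_Q\|^2\le C\beta^2\mu^{-n}q^{n-1}\varpi\le C\beta^{-18}.
\end{equation}
By \eqref{pinelis}, the event $\|X_Q\|>\beta^{-5}$ has probability at most $2\exp(-c\beta^8)$. Let $X_Q'$ be $0$ on this event and $X_Q$ otherwise. By \eqref{crude}, we always have $\|X_Q\|\le\lambda$. So the truncation changes $\sum_Q\E(X_Q\otimes X_Q)$ by $O(\lambda^{-\infty})$.

Each $X_Q$ depends only on the signs of bumps that meet $Q$, and these bumps have radius at most $2/\mu$. So the cells can be split into a bounded number of classes, within each of which the $X_Q$ are independent. The matrices $Z_Q=X_Q'\otimes X_Q'-\E(X_Q'\otimes X_Q')$ satisfy $\|Z_Q\|\le\beta^{-10}$. By \eqref{var},
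\[
\Big\|\sum_Q\E Z_Q^2\Big\|\le\beta^{-10}\Big\|\sum_Q\E(X_Q\otimes X_Q)\Big\|\le C\beta^{-8}.
\]
Apply \eqref{tropp} to each class with $t=\beta^{-3}$. The total probability of failure, including the truncation, is at most $C\lambda^n\exp(-c\beta^2)\le\e^{-\beta}$. Outside this event,
\[
\Big\|\sum_Q\big(X_Q\otimes X_Q-\E(X_Q\otimes X_Q)\big)\Big\|\le\beta^{-2}.
\]
In other words,
\[
\big||S_eg|^2-\E|S_eg|^2\big|\le\beta^{-2}\cN(g)^2\qquad\text{for all }g\in\mathcal H.
\]
With \eqref{var} and \eqref{mean}, this gives \eqref{prob} on $\mathcal H$.

If $g\perp\mathcal H$, then $\|g\|_{L^2}\le(\varpi/q)\cN(g)\le\beta^{-1}\cN(g)$, and \eqref{crude} gives $|S_eg|\le C\beta^{-9}\cN(g)$. Splitting a general $g$ into these two parts proves \eqref{prob}.

\medskip\noindent\textbf{Step 7. Conclusion.}
There are $O(\lambda^3)$ admissible triples. So with probability at least $1-C\lambda^3\e^{-\beta}\ge1-1/\lambda$, the estimates \eqref{prob} hold for all of them and all $e\in\mathcal F\cup\{e^0\}$. This event does not involve $\delta$, $B$ or $F$. If \eqref{absurd} held on it, then \eqref{Nu}, \eqref{key} and \eqref{prob} would give
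\[
c/2-C\beta^{-1}\le C\lambda^{-\eps}\beta+o(1),
\]
which is false for large $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{spec}(ii)}
Let $\eps<1/(10N)$ and $s_j\equiv s\ge10N/\eps$. Then \eqref{H} holds for all large $\lambda$. Apply the Borel--Cantelli lemma along $\lambda=2^i$, for each $r=1,\frac12,\frac13,\dots$. Almost surely, for every $\omega$, the estimate of Proposition \ref{scale} holds for all large dyadic $\lambda$ and all $\delta$. The other large values of $\lambda$ follow by monotonicity of $E_\lambda$ and from $\xi_\delta(2\lambda)\le2\xi_\delta(\lambda)$. Bounded values are covered, uniformly in $\delta$, by part (i). This proves the claim with $3\eps$ in place of $\eps$.

For the smooth case, let $\lambda_0(s)$ be the threshold of Proposition \ref{scale} for $\eps=10N/s$ and $r=1/s$, where $s>100N^2$. Choose increasing integers $J_s$ with
\[
2^{J_s}\ge\lambda_0(s),\qquad2^{J_{s+1}}>\exp(2\cdot2^{J_s}).
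\]
Put $s_j=s$ for $J_s\le j<J_{s+1}$, and $s_j=100N^2$ for the initial indices. Given a large $\lambda$, define $s$ by $2^{J_s}\le\log\lambda<2^{J_{s+1}}$. Then $\lambda\ge\lambda_0(s)$ and $\lambda^2<2^{J_{s+2}}$, so \eqref{H} holds. As $\lambda\to\infty$, both $\eps$ and $r$ tend to zero. The same Borel--Cantelli argument now gives the claim for all $\eps$ and all $\omega$. \qed

\section{Finite-time stabilization and its cost}\label{sec4}
We first convert a spectral inequality into a feedback, keeping track of the constants.

\begin{lemma}\label{feed}
Let $\frac12\le\alpha<1$ and $T\le1$. Assume that $\|F\|\le\e^{\Sigma(\lambda)}\|f\|_{L^2(\omega)}$ for all $\lambda\ge2$ and $F\in E_\lambda$, where $\Sigma>0$ and $\lambda^{-\alpha}\Sigma(\lambda)$ is nonincreasing. Let $\lambda_*\ge2$ satisfy
\[
H_0:=T\lambda_*\ge\max\{\Sigma(\lambda_*),1/T\}.
\]
Then both costs are at most $\e^H$ with $H=C(\alpha,b)H_0$, and the corresponding feedback satisfies \eqref{decay}.
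\end{lemma}

\begin{proof}
Put $\gamma=\alpha/(1-\alpha)\ge1$. Choose $K\ge1$ so large that
\[
\tfrac12(1-b^{-1})K\ge(1+2b^\gamma)(K^\alpha+b),
\]
and set
\[
\Lambda_k=K\lambda_*b^{(\gamma+1)k},\qquad x_k=(K^\alpha+b)H_0b^{\gamma k}.
\]
Then $2\e^{\Sigma(\Lambda_k)}\le\e^{x_k}$ and $\Lambda_k(t_{k+1}-\tau_k)\ge x_k+2x_{k+1}$.

Let $\Pi_k$ be the orthogonal projection onto $E_{\Lambda_k}$. By duality, the map $v\mapsto\Pi_k(\mathbf 1_\omega v,0)$ has a linear right inverse $R_k$ of norm at most $\e^{\Sigma(\Lambda_k)}$. Define
\[
\cL_k=-R_k\Pi_k\,\e^{-(\tau_k-t_k)A}.
\]
Then $\Pi_k\Psi(\tau_k)=0$ and $\|\Psi(\tau_k)\|\le\e^{x_k}\|\Psi(t_k)\|$. Hence $\|\Psi(t_{k+1})\|\le\e^{-2x_{k+1}}\|\Psi(t_k)\|$. It follows that
\[
\max\big\{\|\Psi(t)\|,\ \|\cL_k\Psi(t_k)\|_{L^2(\omega)}\big\}\le\e^{2x_0-x_k}\|\Psi_0\|,\qquad t_k\le t\le t_{k+1}.
\]
On this interval $x_k\ge b^{k+1}\ge T/(T-t)$. This gives \eqref{decay} and the bound on $\cC_{\rm imp}$.

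The hypotheses also hold for the horizon $T/2$, with $2^{\gamma+1}\lambda_*$ in place of $\lambda_*$. For each $\sigma\in(0,T/2)$, let the system evolve freely until time $\sigma$, and then apply the feedback of horizon $T/2$. Each of these controls steers $\Psi_0$ to zero by time $T$, and so does their average over $\sigma$. This average is a function in $L^\infty(0,T;L^2(\omega))$, of norm at most $2T^{-1}\e^{CH_0}\|\Psi_0\|$. This bounds $\cC_{\rm dis}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}: upper bounds}
For (i), Theorem \ref{spec}(i) and \eqref{xi} allow $\Sigma(\lambda)=C\sqrt{\lambda/\delta}$ with $C\ge2$. We apply Lemma \ref{feed} with $\alpha=\frac12$ and $\lambda_*=C^2/(\delta T^2)$.

For (iii), take $\Sigma(\lambda)=C\lambda^{\eps'}\big(\sqrt\lambda+\xi_\delta(\lambda)^{n/N}\big)$ with $C\ge1$ and $\eps'\le1/(2N)$, and put $\alpha=n/N+\eps'$. Let $\lambda_1=\cK/T$, so that $2\le\lambda_1\le2T^{-N}$. Since $\cK\ge1/T$, we have $\sqrt{\lambda_1}\le\cK$. By the definition of $\cK$, either $\lambda_1\le\cK^{N/n}$ or $\lambda_1/\delta\le\cK^{2N/n}$. In both cases $\xi_\delta(\lambda_1)^{n/N}\le\cK$, by \eqref{xi}. Thus $\Sigma(\lambda_1)\le2C\lambda_1^{\eps'}T\lambda_1$, and Lemma \ref{feed} applies with
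\[
\lambda_*=(2C\lambda_1^{\eps'})^{1/(1-\alpha)}\lambda_1,\qquad H_0\le C'T^{-2N^2\eps'}\cK.
\]
It remains to choose $\eps'\le\eps/(2N^2)$. \qed

\subsection{Proof of Theorem \ref{main}: lower bounds}
Pair the identity $\Psi(T)=0$ with an arbitrary $F\in\LL$. For either cost and $T\le1$, we find
\begin{equation}\label{dual}
\|\e^{-TA}F\|\le\cC(\delta,T)\sup_{0<t\le T}\|\e^{-tA}F\|_{L^2(\omega)}.
\end{equation}
We test this inequality on three kinds of data.

\medskip\noindent\textbf{Step 1. The bound $1/T$.}
We follow the classical argument, see \cite{Mi}. Let $B\subset\Omega$ be a ball at distance $r>0$ from $\omega$, and let $F=(\mathbf 1_B,0)$ and $U(t)=\e^{-tA}F$. Constants are stationary solutions, so $\|U(T)\|\ge c$. For $\phi=a\dist(\cdot,B)$ with $a>0$, and since $\delta\le1$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\e^\phi U\|^2=-\mathcal E_\delta(U,\e^{2\phi}U)\le a^2\|\e^\phi U\|^2.
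\]
Optimizing in $a$ gives $\|u(t)\|_{L^2(\omega)}\le\e^{-r^2/(4t)}\|F\|$. Hence
\begin{equation}\label{low1}
\log\cC\ge c/T-C.
\end{equation}

\medskip\noindent\textbf{Step 2. A dimension count.}
A bump function of small radius $\rho$ centred on $\Gamma$ has Rayleigh quotient at most $C(\rho^{-1}+\delta\rho^{-2})$. Using disjoint bumps of radius $C/\xi_\delta(\lambda)$, we get $\dim E_\lambda\ge c\,\xi_\delta(\lambda)^n$.

By \eqref{ext} and the analyticity of harmonic functions, there is $r>0$ with the following property. For $G\in E_\lambda$ and $x\in\overline\omega$, the function $g$ extends holomorphically to the complex ball of centre $x$ and radius $2r$, where it is bounded by $\e^{C\sqrt\lambda}\|G\|$. Cover $\overline\omega$ by finitely many balls of radius $r$ centred in $\overline\omega$. Vanishing to order $m$ at all the centres imposes $O(m^N)$ linear conditions. So there is a unit vector $F\in E_\lambda$ that satisfies them, with $m=\lfloor c_1\xi_\delta(\lambda)^{n/N}\rfloor$.

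Suppose that $T\lambda\le m/40$. For $t\le T$, the vector $G=\sum_{i<m/4}(-tA)^iF/i!$ is within $\e^{-m/4}$ of $\e^{-tA}F$. Its bulk component is a combination of the $\Delta^if$, so it vanishes to order at least $m/2$ at the centres. By the Schwarz lemma, $|g|\le2\e^{C\sqrt\lambda}2^{-m/2}$ on $\omega$. Since $\|\e^{-TA}F\|\ge\e^{-T\lambda}$, \eqref{dual} gives
\begin{equation}\label{low2}
\log\cC\ge m/4-T\lambda-C\sqrt\lambda\ge8T\lambda-C/T.
\end{equation}

Put $\cK'=\cK-1/T$ and $\lambda=c_2\cK'/T$, with $0<c_2\le1$. By \eqref{xi} and the definition of $\cK'$, we have $\xi_\delta(\lambda)\ge\frac12c_2(\cK')^{N/n}$. Since $n/N<1$, we can fix $c_2$ so small that $\lambda\ge2$ and $T\lambda\le m/40$ whenever $\cK'$ exceeds a constant. Then \eqref{low2} reads $\log\cC\ge c\cK'-C/T$. For bounded $\cK'$, the same estimate follows from \eqref{low1}. A convex combination with \eqref{low1} proves the lower bound in (i).

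\medskip\noindent\textbf{Step 3. An analytic piece of boundary.}
Near such a piece, and away from $\overline\omega$, choose analytic normal coordinates $(x_1,\dots,x_n,y)$, where $y\ge0$ is the distance to $\Gamma$. If $J(x,y)$ is the density of volume, then $J(x,0)$ is the density of surface measure. Let $\chi$ be a smooth cutoff in this chart, equal to $1$ on a neighbourhood $\mathcal V$ of the origin. For small real $\theta$, the map
\[
\Theta_\theta(x,y)=(x_1+\theta\chi(x,y),x_2,\dots,x_n,y)
\]
extends by the identity to a diffeomorphism of $\overline\Omega$.

Let $\mathcal E^\theta$ and $\mathcal M^\theta$ be the form $\mathcal E_\delta$ and the inner product of $\LL$, written in terms of $U\circ\Theta_\theta$ and $V\circ\Theta_\theta$. Their coefficients extend holomorphically in $\theta$, and differ by $O(|\theta|)$ from those at $\theta=0$. So there is $\theta_0>0$, independent of $\delta$, such that
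\[
|\mathcal E^\theta(V,V)+\zeta\mathcal M^\theta(V,V)|\ge c\big(\mathcal E_\delta(V,V)+|\zeta|\,\|V\|^2\big)
\]
for complex $|\theta|\le\theta_0$ and $|\arg\zeta|\le3\pi/4$.

Let $G=(g,0)$ with $g$ supported in $\omega$. By the Lax--Milgram lemma, the equation $(\mathcal E^\theta+\zeta\mathcal M^\theta)(V_\theta,\cdot)=\langle G,\cdot\rangle$ has a unique solution for $\zeta\ne0$. It is holomorphic in $\theta$, and $\|V_\theta\|\le C\|G\|/|\zeta|$. For real $\theta$ it equals $((\zeta+A)^{-1}G)\circ\Theta_\theta$, because $\Theta_\theta$ is the identity on $\omega$.

Put $U=\e^{-tA}G$, and integrate $\e^{t\zeta}V_\theta$ over the boundary of $\{|\zeta|>1/t,\ |\arg\zeta|<3\pi/4\}$. This shows that $\theta\mapsto U\circ\Theta_\theta$ extends holomorphically to $|\theta|<\theta_0$, with norm at most $C\|G\|$, uniformly in $t>0$ and $\delta$. By Cauchy's estimates,
\begin{equation}\label{ana}
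\|\partial_{x_1}^iu\|_{L^2(\mathcal V)}+\|\partial_{x_1}^iu_\Gamma\|_{L^2(\mathcal V\cap\Gamma)}\le C\,i!\,\theta_0^{-i}\|G\|,\qquad i\ge0.
\end{equation}

For a large integer $p$, choose a cutoff $\chi_p(x)$ supported in a fixed compact subset of $\mathcal V\cap\Gamma$, equal to $1$ on a fixed open set, with $|\nabla^i\chi_p|\le C(Cp)^i$ for $i\le p$ \cite[Theorem 1.4.2]{Ho2}. Let $\chi_0\in C_c^\infty(\R)$ satisfy $\chi_0(0)=1$, and put
\[
f=J^{-1}\chi_p(x)\,\chi_0(py)\,\e^{\ii Kpx_1},\qquad F=(f,f_{|\Gamma}).
\]
Integrate by parts $p$ times in $x_1$ and use \eqref{ana}. This gives $|\langle U,F\rangle|\le C(C/K)^p\|G\|$. We fix $K$ so that this is at most $C\e^{-p}\|G\|$. By self-adjointness,
\[
\sup_{t>0}\|\e^{-tA}F\|_{L^2(\omega)}\le C\e^{-p}.
\]
On the other hand, $\|F\|\ge c$ and $\mathcal E_\delta(F,F)\le C_1(p+\delta p^2)\|F\|^2$. Jensen's inequality gives $\|\e^{-TA}F\|\ge c\,\e^{-C_1T(p+\delta p^2)}$. By \eqref{dual},
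\[
\log\cC\ge p-C_1T(p+\delta p^2)-C.
\]
For $T$ small enough, we take $p=\lfloor1/(4C_1\delta T)\rfloor$ if $\delta>0$, and let $p\to\infty$ if $\delta=0$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{ball}}
The space $\LL$ is the orthogonal sum of sectors, each made of the radial multiples of one spherical harmonic $Y$. Both $A$ and $\mathbf 1_\omega$ preserve the sectors. So $\cC_{\rm dis}=\sup_\ell\cC_\ell$, where $\cC_\ell$ is the cost in a sector of degree $\ell$. Put $\ell_*=\ell(\ell+N-2)$. Fix a small $\eps>0$, and let $\delta\le\frac12$.

In a sector, \eqref{Xi} holds with $\Xi=\sqrt{\ell_*}+\sqrt\lambda$. By \eqref{specXi} and the proof of Lemma \ref{feed}, carried out in that sector, the cost in time $\eps$ is at most $\exp(C\ell+C/\eps)$, uniformly in $\delta$. So only large $\ell$ matter.

By the min-max principle, the second eigenvalue of the sector is at least its first Dirichlet eigenvalue, hence at least $\ell^2$. Testing with $|x|^\ell Y$ shows that the first eigenvalue satisfies $\lambda_\ell\le\ell+\delta\ell_*$, which is at most $\ell^2$ for large $\ell$. The first eigenfunction has the form $\rho^\ell g(\rho)Y$, with $\rho=|x|$, $g>0$ and $g(1)=1$. The function $k=-g'/g$ satisfies
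\[
k'=\lambda_\ell+k^2-\frac{2\ell+N-1}\rho\,k,\qquad k(0)=0,\qquad\lambda_\ell=\ell+\delta\ell_*-k(1).
\]
We have $k'>0$ where $k=0$, and $k'<0$ where $k=\lambda_\ell/\ell$. Thus $0\le k\le\lambda_\ell/\ell$ and $1\le g\le\e^{\lambda_\ell/\ell}$. Let $o_\ell$ be the $L^2(\omega)$ norm of the normalized eigenfunction $\Phi_\ell$. As $\ell\to\infty$, uniformly in $\delta$, we get
\begin{equation}\label{asy}
\lambda_\ell=(1+o(1))(\ell+\delta\ell^2),\qquad\log o_\ell=-\ell T_*+o(\ell+\delta\ell^2).
\end{equation}

Duality with $\Phi_\ell$ gives $\cC_\ell\ge T^{-1/2}\e^{-T\lambda_\ell}/o_\ell$. For an upper bound, start from a unit vector of the sector and do nothing until time $T-3\eps$. On $(T-3\eps,T-2\eps)$, cancel the component along $\Phi_\ell$ with a constant multiple of $\mathbf 1_\omega\phi_\ell$. The norm of this control is at most
\[
K_\ell=\eps^{-1}\e^{-(T-3\eps)\lambda_\ell}/o_\ell.
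\]
Then wait for a time $\eps$, after which the state has norm at most $(1+K_\ell)\e^{-\eps\ell^2}$. Finally, steer it to zero in the remaining time $\eps$. This gives $\cC_\ell\le C_\eps(1+K_\ell)$.

We insert \eqref{asy} into these two bounds and use
\[
\sup_{\ell\in[0,\infty)}\big(\ell T_*-T'(\ell+\delta\ell^2)\big)=\frac{(T_*-T')_+^2}{4\delta T'}
\]
for $T'$ close to $T$. If $T'<T_*$, the maximizer tends to infinity as $\delta\to0$, so the restriction to large integers $\ell$ is harmless. The constant eigenfunction shows that $\cC_{\rm dis}$ is bounded below by a positive constant. Letting $\delta\to0$ and then $\eps\to0$ gives the stated limit. If $T>T_*$ and $\eps$ is small, then $K_\ell$ is bounded uniformly in large $\ell$ and in $\delta$, and the last assertion follows. \qed

\section{Conclusions and possible extensions}
We have identified the largest and, up to a factor $T^{-\eps}$ in its logarithm, the smallest cost of controlling the heat equation with weak surface diffusion from an interior region. A single analytic piece of boundary produces the largest cost in small time. Random roughness of arbitrarily small amplitude produces the smallest, and makes finite-time stabilization uniform in $\delta$. The two sides match because the concentration estimate \eqref{count} starts to work at the threshold $M^N\approx\xi^{N-1}$ given by the dimension count.

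Several questions remain. We do not know whether the factor $T^{-\eps}$ can be removed, and we have no deterministic condition on a given boundary that ensures uniformity in all times. For analytic domains other than the ball, and for other control regions, the analogue of Theorem \ref{ball} is not determined here. Finally, our proofs rely on the spectral decomposition, so time-dependent potentials and semilinear terms would require other methods.

\end{document}
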